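# On Proving Exact Local Convergence of Follow-the-Ridge: A Residual Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Follow-the-Ridge (FR) is an algorithm for two-player zero-sum sequential games. Wang, Zhang and Ba proved that its strictly stable fixed points are local minimax, and that every local minimax is stable for suitable learning rates. Their proof and its later versions compute the Jacobian of FR, conjugate it, and match a diagonal block with the Schur complement in the optimality conditions. In this paper, we prove the full theorem without these computations. To first order, the follower's gradient obeys a recursion of its own, and where this gradient vanishes the leader performs ordinary gradient descent. These two facts determine the eigenvalues, and the second-derivative test finishes the proof. The same argument covers preconditioning and general-sum Stackelberg games.

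## 1 Introduction

In minimax optimization, a leader picks $x$, a follower answers with $y$, and the problem is

$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m} f(x,y).$$

A local solution, called a *local minimax*, involves two ordinary optimization problems. The follower maximizes $f(x,\cdot)$. The leader minimizes $\phi(x)=f(x,r(x))$, where $r(x)$ is the follower's local response.

Gradient descent-ascent can be repelled by a local minimax and attracted to other points. Wang et al. (2020) showed that FR, which adds one term to the follower's update, removes both defects. Their proof is already short. However, it joins the algorithm to the solution concept indirectly, through two separate calculations that produce the same matrix.

In this paper, we join them directly, by tracking the *residual* $\nabla_y f$. Our contributions are as follows.

- We prove the main theorem of Wang et al. (2020), their Theorem 1, under their assumption and for their whole range of learning rates. We use no formula for the Jacobian, no similarity transformation, no Schur complement and no minimax optimality conditions. The matrix $\nabla^2_{xx}f$ does not appear in the proof.
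- We obtain their results on preconditioning and general-sum games by substitution into the same proof. In particular, the general-sum case needs no expressions in third derivatives.

The theorem and the eigenvalues behind it are known. What we offer is a more direct proof, and Section 5 traces its ingredients.

## 2 Preliminaries

### 2.1 Minimax Optimization

We write $z=(x,y)$, $H_{yx}=\nabla^2_{yx}f$, and likewise for the other blocks of the Hessian. The symbol $D$ denotes the derivative of a map. The residual and its derivative are

$$p:=\nabla_y f,\qquad Dp=[\,H_{yx}\;\;H_{yy}\,].$$

**Assumption 1.** The function $f$ is twice differentiable, its Hessian is continuous at critical points, and $H_{yy}$ is everywhere invertible.

Wang et al. (2020) assume a third derivative at critical points, which implies this continuity. We use their formulation of the local minimax notion of Jin et al. (2020).

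**Definition 1 (local minimax).** A point $(x^*,y^*)$ is a local minimax if $y^*$ locally maximizes $f(x^*,\cdot)$ and $x^*$ locally minimizes $\phi(x):=f(x,r(x))$. Here $r$ is the implicit function through the point, that is, the continuous solution of $p(x,r(x))=0$ near $x^*$ with $r(x^*)=y^*$.

The graph of $r$ is the *ridge*. By the implicit function theorem, a locally unique ridge passes through each critical point, and every ridge is differentiable with $Dr=-H_{yy}^{-1}H_{yx}$.[^1] Since $\nabla_y f=0$ on the ridge, the chain rule gives the usual envelope identity

$$\nabla\phi(x)=\nabla_x f(x,r(x)).\tag{1}$$

In particular, $\phi$ is twice differentiable, so $\nabla^2\phi$ is symmetric.

The only optimality criterion we need is the *second-derivative test*. At a local minimum of a twice differentiable function, the gradient vanishes and the Hessian is positive semidefinite. Conversely, a critical point with positive definite Hessian is a local minimum.

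[^1]: For $f\in C^2$ this is the familiar statement. Under Assumption 1, use the following version (Zeidler, 1986, Theorem 4.B). Let $p$ be continuous near a zero $z^*$, and let $\partial_y p$ exist nearby and be continuous and invertible at $z^*$. Then the zeros of $p$ near $z^*$ form the graph of a continuous function of $x$. Any continuous solution $r$ is differentiable: with $k=r(x+h)-r(x)$, we have $0=H_{yx}h+H_{yy}k+o(\|h\|+\|k\|)$, so $k=O(\|h\|)$ and $k=-H_{yy}^{-1}H_{yx}h+o(\|h\|)$.

### 2.2 Stability of Fixed Points

We write $\operatorname{spec}$ for the set of complex eigenvalues and $\rho$ for the spectral radius.

**Definition 2.** A fixed point $z^*$ of a map $w$, with Jacobian $J=Dw(z^*)$, is *stable* if $\rho(J)\le1$ and *strictly stable* if $\rho(J)<1$.

To linearize at a fixed point we use the *product rule at a zero*. Suppose that a matrix function $M$ is continuous at $z^*$, and that a vector function $u$ vanishes and is differentiable at $z^*$. Then

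$$D(Mu)(z^*)=M(z^*)\,Du(z^*).\tag{2}$$

Indeed, $(Mu)(z^*+h)=(M(z^*)+o(1))(Du(z^*)h+o(\|h\|))$.

## 3 Avoidable Computations in the Existing Proof

The proof of Wang et al. (2020) is organized around the Schur complement $S=H_{xx}-H_{xy}H_{yy}^{-1}H_{yx}$. It has four steps.

1. Characterize local minimax through $S$ and $H_{yy}$, using three propositions from Jin et al. (2020).
2. Write the Jacobian of FR in terms of a product of block matrices.
3. Conjugate it by a suitable block matrix and multiply out, so that $S$ and $H_{yy}$ appear on the diagonal of a triangular matrix.
4. Compare the signs of the eigenvalues.

The matrix $S$ serves only as an intermediary. It arises in the first step because it is the Hessian of $\phi$. It arises in the third because, by (1), the leader descends $\phi$ on the ridge. Definition 1 is already phrased in terms of $\phi$, so neither side has to be translated into $S$. The invariant subspace that the conjugation uncovers can also be read off the update rule, as we show next.

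## 4 Follow the Residual

For learning rates $\eta_x,\eta_y>0$, FR iterates the map $w(z)=z+v(z)$, whose step $v=(v_x,v_y)$ is

$$v_x=-\eta_x\nabla_x f,\qquad v_y=\eta_y\,p-H_{yy}^{-1}H_{yx}\,v_x.\tag{3}$$

Multiplying the second equation by $H_{yy}$ gives $H_{yx}v_x+H_{yy}v_y=\eta_yH_{yy}p$. In other words, at every point,

$$(Dp)\,v=\eta_yH_{yy}\,p.\tag{4}$$

The left side is the first-order change of the residual in one step. The right side does not involve the leader's step.

**Theorem 1 (Exact local convergence; Wang et al., 2020).** *Under Assumption 1, the following hold.*

*(a) For all $\eta_x,\eta_y>0$, every strictly stable fixed point of FR is a local minimax.*

*(b) Every local minimax $z^*=(x^*,y^*)$ is a fixed point of FR, and it is stable whenever*

$$\eta_x\,\rho(\nabla^2\phi(x^*))\le2\quad\text{and}\quad\eta_y\,\rho(H_{yy}(z^*))\le2.\tag{5}$$

The idea is to look across the ridge and then along it. By (4), one step multiplies the residual by $I+\eta_yH_{yy}$, to first order. In particular, a zero residual stays zero to first order. By (1), when the residual is zero the leader moves to $x-\eta_x\nabla\phi(x)$. At a fixed point, this gives

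$$\operatorname{spec}(J)=\operatorname{spec}(I+\eta_yH_{yy})\ \cup\ \operatorname{spec}(I-\eta_x\nabla^2\phi).\tag{6}$$

The two matrices on the right are the Jacobians of gradient ascent and gradient descent for the two problems in Definition 1, so the second-derivative test applies. Appendix A contains the complete proof.

**Remark 1 (The theorem is not weakened).** Differentiating (1) gives $\nabla^2\phi=H_{xx}+H_{xy}Dr=S$, a fact we use only for this comparison. The "suitable learning rate" in Appendix A of Wang et al. (2020) is therefore exactly (5) with strict inequalities. Their observation that the eigenvalues of $J$ are real also follows, since both matrices on the right of (6) are symmetric.

### 4.1 Preconditioning

Let $P_1,P_2$ be constant symmetric positive definite matrices. Preconditioned FR takes the step

$$v_x=-\eta_xP_1\nabla_x f,\qquad v_y=\eta_yP_2\,p-H_{yy}^{-1}H_{yx}\,v_x.\tag{7}$$

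**Proposition 1 (Wang et al., 2020).** *Theorem 1 holds for (7), with (5) replaced by $\eta_x\rho(P_1\nabla^2\phi)\le2$ and $\eta_y\rho(P_2H_{yy})\le2$.*

The proof is in Appendix B.1.

### 4.2 General Stackelberg Games

Now let the follower minimize a separate cost $g$, with Hessian blocks $G_{xy},G_{yx},G_{yy}$. The residual becomes $p=\nabla_y g$. It defines $r$ and $\phi(x)=f(x,r(x))$ as before. A point $(x^*,y^*)$ is a *local Stackelberg equilibrium* if $y^*$ locally minimizes $g(x^*,\cdot)$ and $x^*$ locally minimizes $\phi$. With $d:=\nabla_x f-G_{xy}G_{yy}^{-1}\nabla_y f$, the step of FR is

$$v_x=-\eta_x\,d,\qquad v_y=-\eta_y\,p-G_{yy}^{-1}G_{yx}\,v_x.\tag{8}$$

**Theorem 2 (Wang et al., 2020, Theorem 3).** *Let $f$ and $g$ be twice differentiable, let $G_{yy}$ be invertible, and let $g$ be thrice differentiable at $z^*$. If $z^*$ is a fixed point of FR with step (8), its Jacobian has real eigenvalues. If $z^*$ is strictly stable, it is a local Stackelberg equilibrium. If $z^*$ is a local Stackelberg equilibrium, it is a stable fixed point whenever $\eta_x\rho(\nabla^2\phi)\le2$ and $\eta_y\rho(G_{yy})\le2$ at $z^*$.*

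The proof is in Appendix B.2.

## 5 Related Work

Theorem 1 and the eigenvalues in (6) are due to Wang et al. (2020), as is the picture of a leader moving parallel to the ridge. They use that picture as motivation and then argue by matrix computation. Ridge-following dynamics go back to Evtushenko (1974a,b), for whose work we rely on the account of Zhang et al. (2020). Evtushenko related local minimax points to saddle points of $f(x,y+r(x))$, derived second-order conditions, and proved local convergence at strict local minimax points by spectral analysis. Zhang et al. (2020) showed that FR and total gradient descent-ascent have transposed preconditioners, and hence equal spectra. Gao et al. (2022) analyzed a Newton-corrected FR by the four steps of Section 3.

The closest work to ours is that of Picallo et al. (2021), on the same correction term for general interconnected systems. In continuous time, they prove that the analogue of the ridge is invariant (their Proposition 1). They also use the cancellation in (4) in a Lyapunov estimate (their equation (12)). Their Proposition 2 expresses the spectrum through the reduced dynamics, as (6) does. It is nevertheless proved by forming the Jacobian, conjugating it, and identifying a block through explicit formulas. Our observation is that the cancellation, differentiated once, replaces this computation. Together with (1), it leads straight to Definition 1.

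Prescribing the evolution of a residual is a classical device in equality-constrained optimization (Tanabe, 1980; Yamashita, 1980), and we claim no novelty for it or for separating tangential from transverse directions. Sharifi et al. (2025) and Zenati et al. (2026) apply the device to the follower's gradient in other bilevel algorithms. In a different direction, Hu and Simchi-Levi (2026) and Chen et al. (2026) design new methods that reach local minimax points with singular $H_{yy}$, where FR is undefined.

## 6 Examples

**Quadratic problems.** Take the test function $f=-3x^2+4xy-y^2$ of Wang et al. (2020). Here $p=4x-2y$, $r(x)=2x$ and $\phi(x)=x^2$. The recursion for the residual is exact, and FR reads

$$p_{t+1}=(1-2\eta_y)p_t,\qquad x_{t+1}=(1-2\eta_x)x_t+2\eta_xp_t.$$

The eigenvalues are $1-2\eta_y$ and $1-2\eta_x$. The coupling term $2\eta_xp_t$ does not affect them, and our proof never computes it.

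**Dependence of the learning rate on the point.** In Theorem 1(b), as in the original proof, the admissible rates depend on $z^*$. This is unavoidable. For $f=\sin(x^2)-y^2$, each point $(x_k,0)$ with $x_k^2=3\pi/2+2\pi k$, $k=0,1,\dots$, is a local minimax. Its Jacobian has the eigenvalue $1-4\eta_xx_k^2$, so no single $\eta_x>0$ makes all these points stable.

## 7 Conclusion

We derived the exact local convergence of FR by differentiating two identities: the envelope identity (1) for the leader and the residual identity (4) for the follower. They reduce the theorem to the second-derivative test for two single-player problems. The argument does not depend on the leader's formula away from the ridge, which is why it carries over to general-sum games.

## A Proof of Theorem 1

*Proof.* By (3), the fixed points of FR are the critical points of $f$. Let $z^*$ be one, and evaluate all derivatives there. The step $v$ is $\nabla f$ multiplied by a matrix that is continuous at $z^*$, so $J=I+Dv$ exists by (2).

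*Across the ridge.* Since $v$ and $p$ vanish at $z^*$, we may differentiate (4) using (2). This gives

$$(Dp)\,J=(I+\eta_yH_{yy})\,Dp.$$

Hence $J$ preserves $T:=\ker Dp$. As $Dp$ is onto, it identifies $\mathbb R^{n+m}/T$ with $\mathbb R^m$, and $J$ acts on this quotient as $I+\eta_yH_{yy}$.

*Along the ridge.* The space $T$ consists of the vectors $(a,Dr\,a)$ with $a\in\mathbb R^n$. By (1), the $x$-component of $w(x,r(x))$ is $x-\eta_x\nabla\phi(x)$. By the chain rule, the $x$-component of $J(a,Dr\,a)$ is $(I-\eta_x\nabla^2\phi)a$. So, in the coordinate $a$, the map $J$ acts on $T$ as $I-\eta_x\nabla^2\phi$.

The eigenvalues of a linear map are those on an invariant subspace together with those on the quotient. This proves (6).

(a) If $\rho(J)<1$, all eigenvalues in (6) are less than $1$. Thus $H_{yy}\prec0$ and $\nabla^2\phi\succ0$. Also $\nabla_y f=0$, and $\nabla\phi=0$ by (1). The second-derivative test, applied to $-f(x^*,\cdot)$ and to $\phi$, shows that $z^*$ is a local minimax.

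(b) At a local minimax, the same test gives $\nabla_y f=0$, $\nabla\phi=0$, $H_{yy}\preceq0$ and $\nabla^2\phi\succeq0$. By (1) the point is critical, hence fixed. Under (5), all eigenvalues in (6) lie in $[-1,1]$. ∎

## B Proofs for Section 4

### B.1 Preconditioning

*Proof of Proposition 1.* The fixed points are again the critical points. For the step (7), we have $(Dp)v=\eta_yH_{yy}P_2\,p$, and on the ridge the leader moves to $x-\eta_xP_1\nabla\phi(x)$. The argument of Appendix A therefore gives

$$\operatorname{spec}(J)=\operatorname{spec}(I+\eta_yH_{yy}P_2)\cup\operatorname{spec}(I-\eta_xP_1\nabla^2\phi).$$

For symmetric $A$ and $P\succ0$, both $AP$ and $PA$ have the eigenvalues of the symmetric matrix $P^{1/2}AP^{1/2}$. This matrix is positive definite, or semidefinite, exactly when $A$ is. Taking $A=-H_{yy}$ and $A=\nabla^2\phi$, we obtain (a) and (b) as before. ∎

### B.2 General-sum Stackelberg Games

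*Proof of Theorem 2.* The fixed points are the common zeros of $d$ and $p$, and both functions are differentiable at $z^*$. Since $Dr=-G_{yy}^{-1}G_{yx}$, the chain rule and (8) give

$$\nabla\phi(x)=d(x,r(x)),\qquad (Dp)\,v=-\eta_yG_{yy}\,p.$$

Use these in Appendix A in place of (1) and (4), with $(d,p)$ in place of $\nabla f$. At a fixed point, this yields

$$\operatorname{spec}(J)=\operatorname{spec}(I-\eta_yG_{yy})\cup\operatorname{spec}(I-\eta_x\nabla^2\phi).$$

Both matrices on the right are symmetric, so the eigenvalues are real. The two implications follow as in (a) and (b), from the second-derivative test for $g(x^*,\cdot)$ and $\phi$. The test needs a second derivative only at the point itself. ∎
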